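# Momentum Can Square the Rate of Non-Convex SGD: Lower Bounds for All Preset Stepsizes of Order 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

Known high-probability bounds for stochastic gradient descent with momentum (SGDM) on non-convex problems have the same order as those for SGD. We construct two three-dimensional problems, with $L$-smooth losses and bounded additive noise of size $\sigma$, that show how far these bounds can be improved. Our lower bounds cover every momentum $\gamma$, every preset schedule with $\eta_tL\le A(1-\gamma)^2$, and every average of the iterates. Here $A\ge1$ is an arbitrary constant on which the problems depend, and the number of iterations $T$ is at most the square of the sample size.

On the first problem, all these methods have squared gradient norm $\Omega(\sigma^2/(\sqrt T\log T))$. Yet tail-averaged SGDM with a constant stepsize and a sufficiently large constant momentum attains $\mathcal O(\sigma^2/T)$. On the second problem, every empirical risk satisfies the Polyak–Łojasiewicz condition with parameter $\mu$. For large $\kappa=L/\mu$ and $T\gtrsim\kappa\log\kappa$, the corresponding function-value errors are $\Omega(L\sigma^2/(\mu^2T))$ and $\mathcal O(\sigma^2/(LT))$. The first matches the known upper bound, and the second is smaller by $\kappa^2$. The bounds hold with high probability and have counterparts for the population risk.

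## 1 Introduction

Polyak's momentum (Polyak, 1964) is a standard part of training non-convex models, but it has been hard to prove that it helps when gradient noise dominates the error. Li & Orabona (2020) obtained high-probability convergence bounds for SGDM. The paper *High Probability Bounds for Non-convex Stochastic Optimization with Momentum*, cited below as [S], extends them to heavier tails and to generalization. It proves a rate of $\widetilde{\mathcal O}(1/\sqrt T)$ for the squared gradient norm. Under the Polyak–Łojasiewicz (PL) condition it proves a rate of $\widetilde{\mathcal O}(1/T)$ for the function value. These orders agree with those for SGD (Li & Liu, 2022), and [S, Remark 3.2] points out the lack of a separation between the two methods.

Two bodies of work bear on whether more is possible: *lower bounds* and *comparisons with SGD*.

Among lower bounds, Arjevani et al. (2023) show that $1/\sqrt T$ is optimal for general stochastic oracles. Drori & Shamir (2020) prove bounds of this order specifically for SGD. These instances depend on the horizon, and their dimension grows with it. Under the PL condition, the usual analysis (Karimi et al., 2016) and the proof in [S] give a noise term $L\sigma^2/(\mu^2T)$, which is $\kappa$ times the strongly convex rate. Oracle lower bounds under PL-type conditions were recently obtained by Masiha et al. (2026) and Ou & Wang (2026). The latter use a chain of width proportional to $\kappa$ and an oracle that only rarely reveals the next coordinate. Such constructions do not settle the case of smooth individual losses, additive noise and fixed dimension.

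Comparisons with SGD have mostly been negative at small batch sizes. Kidambi et al. (2018) give problems on which tuned momentum does not improve on SGD. Yuan et al. (2016) and Wang et al. (2024) show that the two methods become equivalent in small-stepsize limits where $\eta/(1-\gamma)^2\to0$. On quadratics, momentum can accelerate the decay of the initial error (Pan et al., 2024), but that is not a gain in the noise term.

We show that the ratio $\eta L/(1-\gamma)^2$ can decide the order of the noise term itself. Call a run *damped* if its stepsizes are preset and keep this ratio below a given constant $A$. This includes every schedule in [S], and SGD with arbitrary preset stepsizes up to $A/L$. For sample size $n$ and $T\le n^2$, our contributions are as follows.

- **General non-convex case.** We give one problem in $\mathbb R^3$, independent of the schedule and the horizon, on which every damped run has squared gradient norm $\Omega(1/(\sqrt T\log T))$. On the same problem, tail-averaged SGDM with constant parameters has rate $\mathcal O(1/T)$.
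- **PL case.** For large $\kappa$, we show that the constant $L\sigma^2/\mu^2$ in the proof of [S, Theorem 3.5] is necessary for every damped run. This holds although every individual loss and every empirical risk is PL. With more momentum, the error on our example falls by a factor of order $\kappa^2$.
- **Generalization.** Both lower bounds hold for the population risk. On the PL example, one pass of SGDM reaches the accuracy of exact empirical risk minimization, while damped runs need $\Omega(\min\{\kappa^2,n\})$ passes.

To our knowledge, no polynomial separation of this kind was known for bounded additive noise at batch size one. It is a separation on particular problems, and we do not claim that momentum has a better worst-case rate.

The examples are valleys crossed by small barriers, each with a narrow opening on the valley floor. The openings remove all spurious stationary points. Noise across the valley keeps SGD out of the openings unless its stepsize is very small, whereas an iterate with enough inertia rolls over the barriers. The underlying ideas are classical: entropic barriers (Zwanzig, 1992), and locked and running states in a tilted periodic potential (Risken, 1989). Forces that SGD noise induces along flat directions were studied by Blanc et al. (2020) and Yang et al. (2023).

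Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A summarizes the bounds, and Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^3\times[-1,1]\to\mathbb R_+$ be a loss. For a law $Q$ on $[-1,1]$, put $F_Q(\mathbf x)=\mathbb E_{z\sim Q}f(\mathbf x;z)$ and $F_Q^*=\inf F_Q$. The population law is uniform on $[-1,1]$, and its risk is $F$. The dataset $S=\{z_1,\dots,z_n\}$ is an i.i.d. sample, with empirical risk $F_S$.

SGDM starts from $\mathbf x_1=\mathbf m_0=\mathbf 0$. At step $t$ it draws $Z_t$ independently and uniformly from $S$, and sets

$$\mathbf m_t=\gamma\mathbf m_{t-1}+\eta_t\nabla f(\mathbf x_t;Z_t),\qquad \mathbf x_{t+1}=\mathbf x_t-\mathbf m_t .$$

SGD is the case $\gamma=0$. We also allow $n=\infty$, meaning that each $Z_t$ is a fresh population sample and $F_S=F$.

Let $\mathcal C_T$ be the convex hull of $\mathbf x_1,\dots,\mathbf x_{T+1}$. Let $\bar{\mathbf x}_T$ be the average of the iterates with $T/2<t\le T$.

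A number $A\ge1$ is fixed throughout. Positive constants $c,C,\kappa_0$ depend only on $A$, and $c,C$ may change from line to line. No constant has been optimized.

### 2.2 Assumptions

**Assumption 2.1.** Each $f(\cdot;z)$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 2.2.** The difference $\nabla f(\mathbf x;z)-\nabla f(\mathbf x;z')$ does not depend on $\mathbf x$ and has norm at most $\sigma$.

**Assumption 2.3.** For every law $Q$ and every $\mathbf x$, we have $F_Q(\mathbf x)-F_Q^*\le\|\nabla F_Q(\mathbf x)\|^2/(2\mu)$.

*Remark 2.4.* These assumptions are at least as strong as their counterparts in [S]. Assumption 2.2 implies the noise condition of [S] with $\theta=1/2$ and $K=2\sigma$. Assumption 2.3 covers the population risk and all empirical risks with one constant.

We compare two kinds of parameter choices.

**Definition 2.5.** A run is *damped* if $\gamma\in[0,1)$ and $\eta_t\ge0$ are chosen before the draws $Z_t$, and

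$$\eta_tL\le A(1-\gamma)^2\quad\text{for all }t. \tag{1}$$

Put $B=5\cdot10^4A$. The *inertial run* with effective stepsize $h\in(0,1/L]$ uses

$$\gamma=1-hL/B,\qquad \eta_t=h(1-\gamma).$$

It therefore satisfies $\eta_tL=B(1-\gamma)^2$.

*Remark 2.6.* A damped schedule need not be monotone, and it may be tuned to $f$, $S$ and $T$. The theorems of [S] require $\eta_tL\le(1-\gamma)^3/(12-4\gamma)$, so their runs are damped already for $A=1$.

The quadratic part of our losses has curvature above $0.85L$. Thus, for $A=3$, condition (1) lets SGD go beyond its stability limit. For any fixed $\gamma$, the choice $A=4/(1-\gamma)^2$ covers all preset stepsizes up to $4/L$.

## 3 Main Results

Throughout this section, $n\ge20^4$, $2\le T\le n^2$ and $\delta\in(0,1)$.

### 3.1 Learning Bounds in the General Non-convex Case

#### 3.1.1 Convergence Bounds

**Theorem 3.1.** *For all $L,\sigma>0$ there is a loss, depending only on $A,L,\sigma$, that satisfies Assumptions 2.1 and 2.2 and $f(\mathbf 0;z)\le C\sigma^2/L$, and has the following properties.*

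*(1) For every damped run, with probability at least $1-2^{-T^{1/3}}-2e^{-2\sqrt n}$,*

$$\min_{\mathbf x\in\mathcal C_T}\|\nabla F_S(\mathbf x)\|^2\ge\frac{c\,\sigma^2}{\sqrt T\log T}.$$

*(2) For the inertial run with $h=1/L$, with probability at least $1-\delta$,*

$$\|\nabla F_S(\bar{\mathbf x}_T)\|^2\le\frac{C\sigma^2\log(2/\delta)}{T}.$$

*Remark 3.2.* At fixed confidence, [S, Theorem 3.1] gives $\mathcal O(\log T/\sqrt T)$. By part (1), changing the damped schedule, selecting the best iterate or averaging can gain at most a factor $\log^2T$. This is so on a single problem, at every horizon in the stated range.

With fresh samples, reaching gradient norm $\epsilon$ on this problem takes $\widetilde\Omega(\epsilon^{-4})$ steps of damped SGD, and $\mathcal O(\epsilon^{-2})$ steps of the inertial run. The risk in this example is bounded below but does not attain its infimum.

#### 3.1.2 Generalization Bounds

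**Theorem 3.3.** *For the loss of Theorem 3.1, part (1) also holds with $F$ in place of $F_S$. The inertial run with $h=1/L$ satisfies, with probability at least $1-\delta$,*

$$\|\nabla F(\bar{\mathbf x}_T)\|^2\le C\sigma^2\log(2/\delta)\Big(\frac1T+\frac1n\Big).$$

*Remark 3.4.* In fixed dimension, [S, Theorem 3.3] takes $T\asymp n$ and obtains $\widetilde{\mathcal O}(n^{-1/2})$. For damped runs of that length, this is optimal up to logarithms. On our example, the inertial run of the same length has rate $1/n$.

### 3.2 Learning Bounds with the Polyak–Łojasiewicz Condition

#### 3.2.1 Convergence Bounds

**Theorem 3.5.** *Let $L,\mu,\sigma>0$ with $\kappa=L/\mu\ge\kappa_0$. There is a loss, depending only on $A,L,\mu,\sigma$, that satisfies Assumptions 2.1–2.3 and $f(\mathbf 0;z)\le\sigma^2/\mu$, and has the following properties.*

*(1) For every damped run with $T\ge\kappa$, with probability at least $1-2^{-c\kappa}-2e^{-2\sqrt n}$,*

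$$\min_{\mathbf x\in\mathcal C_T}F_S(\mathbf x)-F_S^*\ge c\,\frac{L\sigma^2}{\mu^2T}.$$

*(2) For the inertial run with any $h\in(0,1/L]$, with probability at least $1-\delta$,*

$$F_S(\bar{\mathbf x}_T)-F_S^*\le\frac{C\sigma^2}{L}\Big(\frac{\log(2/\delta)}{T}+\frac1{(hLT)^2}+\kappa e^{-h\mu T/2}\Big).$$

*For $h=1/L$ and $T\ge C\kappa\log\kappa$, this is at most $C\sigma^2\log(2/\delta)/(LT)$.*

*Remark 3.6.* For fixed momentum and confidence, part (1) matches the noise term in inequality (32) of [S] in its dependence on $L,\mu,\sigma$ and $T$.

The gain in part (2) does not require a large effective stepsize. For large $T$, the choice $h=1/(L\sqrt T)$ gives the same rate.

Part (1) also shows that the asymptotic efficiency of averaged SGD (Polyak & Juditsky, 1992) does not extend to PL functions that merely have Lipschitz gradients. In our example the barriers accumulate at the unique minimizer.

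#### 3.2.2 Generalization Bounds

**Theorem 3.7.** *For the loss of Theorem 3.5, part (1) also holds with $F$ in place of $F_S$. If $T\ge C\kappa\log\kappa$, the inertial run with $h=1/L$ satisfies, with probability at least $1-\delta$,*

$$F(\bar{\mathbf x}_T)-F^*\le\frac{C\sigma^2\log(2/\delta)}{L}\Big(\frac1T+\frac1n\Big).$$

*Remark 3.8.* The exact empirical minimizer has expected excess risk $\sigma^2/(24Ln)$ on this problem. If $n\ge C\kappa\log\kappa$, the inertial run reaches this order after $n$ steps. A damped run needs $\Omega(\min\{\kappa^2n,n^2\})$ steps.

### 3.3 Learning Bounds with the Bernstein Condition

For the loss of Theorem 3.5, the gradients at the population minimizer have norm at most $\sigma$. The Bernstein condition of [S] therefore holds with $B_*=\sigma$. Moreover, $F^*=\sigma^2/(24L)$. Substituting $\sigma^2=24L/n$ in Theorem 3.7 gives the following low-noise statement.

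**Corollary 3.9.** *Let $\kappa\ge\kappa_0$ and $n\ge C\kappa\log\kappa$, and scale this loss so that $F^*=1/n$. With the probabilities stated above:*

*(1) every damped run with $\kappa\le T\le n^2$ has excess risk at least $c\kappa^2/(nT)$ throughout $\mathcal C_T$;*

*(2) the inertial run with $h=1/L$ and $T=n$ has excess risk at most $C\log(2/\delta)/n^2$ at $\bar{\mathbf x}_T$.*

*Remark 3.10.* The rate $1/n^2$ in [S, Theorem 3.9] uses $T\asymp n^2$, and its constant depends on the conditioning. On our example, a damped run cannot obtain this rate with a constant free of $\kappa$ unless $T\gtrsim\min\{\kappa^2n,n^2\}$. The inertial run obtains it with $T=n$.

## 4 Conclusions

For preset stepsizes with bounded $\eta_tL/(1-\gamma)^2$, the general convergence rate of [S] is optimal up to logarithms, and its PL noise term has the optimal dependence on the condition number. On the examples that prove this, enlarging the ratio by a constant factor through momentum gives the rate of a sample mean.

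Our lower bounds use noise of rank one. They do not cover stepsizes that react to observed gradients or that violate (1). We leave open whether a momentum tuned to $\kappa$ and $T$ can improve the worst-case PL constant under additive noise.

## References

[S] Anonymous. High probability bounds for non-convex stochastic optimization with momentum. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

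H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. *ICML*, 2022.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. *ICML Workshop on Beyond First Order Methods in ML Systems*, 2020.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

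R. Pan, Y. Liu, X. Wang, and T. Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. *ICLR*, 2024.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

H. Risken. *The Fokker–Planck Equation*. Springer, second edition, 1989.

R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

N. Yang, C. Tang, and Y. Tu. Stochastic gradient descent introduces an effective landscape-dependent regularization favoring flat solutions. *Physical Review Letters*, 2023.

K. Yuan, B. Ying, and A. H. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 2016.

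R. Zwanzig. Diffusion past an entropy barrier. *Journal of Physical Chemistry*, 1992.

## A Summary of Results

Table 1 suppresses confidence levels and constants depending on $A$ or $\gamma$. The last two columns refer to our examples, under the conditions of Section 3.

**Table 1: Summary of results.**

| Setting and measure | Upper bound in [S] | Every damped run | Inertial run |
|---|---|---|---|
| General, $\Vert\nabla F_S\Vert^2$ | $\mathcal O(\log T/\sqrt T)$ | $\Omega(1/(\sqrt T\log T))$ | $\mathcal O(1/T)$ |
| General, $\Vert\nabla F\Vert^2$, $T\asymp n$ | $\mathcal O(\log n/\sqrt n)$ | $\Omega(1/(\sqrt n\log n))$ | $\mathcal O(1/n)$ |
| PL, $F_S-F_S^*$ | $\mathcal O(L\sigma^2/(\mu^2T))$ | $\Omega(L\sigma^2/(\mu^2T))$ | $\mathcal O(\sigma^2/(LT))$ |
| PL, $F-F^*$, $T\asymp n$ | $\mathcal O(\log n/n)$ for fixed $L,\mu,\sigma$ | $\Omega(L\sigma^2/(\mu^2n))$ | $\mathcal O(\sigma^2/(Ln))$ |

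## B Preliminaries

It suffices to treat $L=\sigma=1$. The general loss is then $(\sigma^2/L)f(L\mathbf x/\sigma;z)$, with stepsizes divided by $L$. This rescaling multiplies gradients by $\sigma$, function values by $\sigma^2/L$ and PL constants by $L$.

### B.1 The Construction

Set

$$\varepsilon=\frac1{200A},\qquad D=10^4,\qquad \nu_0=\frac{\varepsilon}{100D}.$$

Then $B\varepsilon=250$ and $12B\nu_0<1/2$.

A *profile* is a differentiable function $\Psi:\mathbb R\to\mathbb R$ with $\inf\Psi=0$ such that $g=-\Psi'$ is nonincreasing, is $\nu_0$-Lipschitz, and satisfies $g(0)=1$. Given a profile, define

$$b_0=0,\qquad g_k=g(b_k),\qquad \ell_k=g_k/\varepsilon,\qquad b_{k+1}=b_k+D\ell_k .$$

By induction all $g_k$ are positive, and

$$|g(u)-g_k|\le g_k/100\quad\text{whenever }|u-b_k|\le D\ell_k. \tag{2}$$

In particular, $0.99g_k\le g_{k+1}\le g_k$. Also $g_k\to0$, because $\sum_kg_{k+1}D\ell_k\le\Psi(0)$.

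Let

$$\alpha(s)=\begin{cases}4(1+\sin s),&-\pi/2\le s\le3\pi/2,\\0,&\text{otherwise,}\end{cases}\qquad \beta(s)=\begin{cases}\sin^2s,&|s|\le\pi/2,\\1,&\text{otherwise.}\end{cases}$$

For $\mathbf x=(u,v,w)$, define

$$W(u,v)=\sum_{k\ge1}g_k\ell_k\,\alpha\Big(\frac{u-b_k}{\ell_k}\Big)\beta\Big(\frac v{\ell_k}\Big),$$

$$f(\mathbf x;z)=\Psi(u)+W(u,v)+\frac{v^2}4+\frac{(v+w-z)^2}8 .$$

The $k$-th term of $W$ is the $k$-th barrier. It vanishes unless $u$ lies in $J_k=[b_k-2\ell_k,b_k+5\ell_k]$, and these intervals are disjoint. We write $J_k^\circ=[b_k-\ell_k,b_k+\ell_k]$ for the part on which the barrier rises steeply.

Put $\mathbf p=(v,w)$, $\mathbf e=(1,0)$ and $\mathbf 1=(1,1)$. Along a run,

$$\nabla_{\mathbf p}f(\mathbf x_t;Z_t)=H\mathbf p_t-\mathbf r_t,\qquad H=\frac14\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad \mathbf r_t=\frac{Z_t}4\mathbf 1-\partial_vW(u_t,v_t)\,\mathbf e. \tag{3}$$

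The eigenvalues of $H$ are $(2\pm\sqrt2)/4$.

**Lemma B.1.** *The loss satisfies Assumptions 2.1 and 2.2 with $L=\sigma=1$. Moreover, $|\partial_uf|\le6|g(u)|$ and $|\partial_vW|\le\min\{8,9|g(u)|\}$. For every law $Q$,*

$$g(u)^2\le\tfrac32\|\nabla F_Q(\mathbf x)\|^2,\qquad \Psi(u)\le F_Q(\mathbf x)-F_Q^*\le\Psi(u)+5\|\nabla F_Q(\mathbf x)\|^2. \tag{4}$$

*Proof.* We have $0\le\alpha\le8$, $|\alpha'|\le4$, $0\le\beta(s)\le\min\{1,|s|,s^2\}$, $|\beta'|\le1$ and $s\beta'(s)\ge0$. Hence, for $u\in J_k$,

$$0\le W\le8\varepsilon v^2,\qquad|\partial_uW|\le\min\{4g_k,4\varepsilon|v|\},\qquad|\partial_vW|\le8g_k,\qquad v\,\partial_vW\ge0. \tag{5}$$

Together with (2), this gives the two derivative bounds.

The functions $\alpha'$ and $\beta'$ are Lipschitz with constants $4$ and $2$. Each partial sum of $W$ therefore has a $20\varepsilon$-Lipschitz gradient. Since $g_k\to0$, the partial sums and their gradients converge uniformly, so $W$ has the same property. Thus $f$ is smooth with constant $(2+\sqrt2)/4+20\varepsilon<1$. Assumption 2.2 follows from

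$$\nabla f(\mathbf x;z)-\nabla f(\mathbf x;z')=\tfrac14(z'-z)(0,1,1). \tag{6}$$

Let $d=v+w-\mathbb E_Qz$ and $G=\|\nabla F_Q(\mathbf x)\|$. Then $F_Q^*=\operatorname{Var}_Q(z)/8$, and

$$F_Q-F_Q^*=\Psi+W+v^2/4+d^2/8 .$$

Since $\partial_wF_Q=d/4$, we have $d^2\le16G^2$. Next, $\partial_vF_Q-\partial_wF_Q=v/2+\partial_vW$, and the two terms on the right have the same sign. Hence $v^2\le8G^2$. Finally,

$$|g(u)|\le|\partial_uF_Q|+4\varepsilon|v|\le1.06\,G .$$

These estimates and (5) give (4). □

### B.2 Auxiliary Lemmas

We condition on $S$, so the $Z_t$ are i.i.d. with some law $Q$ and the parameters of the run are deterministic. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_{t-1})$ and $h_t=\eta_t/(1-\gamma)$. We use the standard auxiliary sequence (Ghadimi et al., 2015)

$$\mathbf y_t=\mathbf x_t-\frac{\gamma}{1-\gamma}\mathbf m_{t-1},\qquad \mathbf y_{t+1}=\mathbf y_t-h_t\nabla f(\mathbf x_t;Z_t). \tag{7}$$

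Write $y_t$ and $m_t$ for the first coordinates of $\mathbf y_t$ and $\mathbf m_t$.

**Lemma B.2.** *Suppose $\eta_t\le E(1-\gamma)^2$ for all $t$, where $E\le B$. Then, for all $t$,*

$$g(u_t)>0,\qquad|u_{t+1}-u_t|\le12E(1-\gamma)g(u_t),\qquad|y_t-u_t|\le12E\,g(u_t).$$

*Proof.* We show by induction that $g(u_t)>0$ and $|m_{t-1}|\le12E(1-\gamma)g(u_t)$. Both hold for $t=1$. If they hold at $t$, then $|\partial_uf|\le6|g|$ gives

$$|m_t|\le12E(1-\gamma)\,\frac{1+\gamma}2\,g(u_t).$$

Since $12E\nu_0\le1/2$, we get $g(u_{t+1})\ge g(u_t)-\nu_0|m_t|\ge\frac{1+\gamma}2g(u_t)$. This closes the induction, and the stated bounds follow. □

Call $Q$ *$\zeta$-uniform* if $\zeta\le1/20$ and its distribution function is everywhere within $\zeta$ of that of the uniform law on $[-1,1]$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function deviates from its population counterpart by more than $\zeta$ with probability at most $2e^{-2n\zeta^2}$. So the empirical law is $n^{-1/4}$-uniform with probability at least $1-2e^{-2\sqrt n}$. For fresh samples we take $\zeta=0$.

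**Lemma B.3.** *Let $Q$ be $\zeta$-uniform, let $\mathbf a\ne\mathbf 0$ be a deterministic vector, and let $I$ be an interval of length $6\ell$. Then*

$$\mathbb P\Big(\sum_ia_iZ_i\in I\Big)\le C\sqrt{\ell/\|\mathbf a\|}+2\zeta .$$

*Proof.* Put $\lambda=\sqrt{\ell/\|\mathbf a\|}$. We may assume $\lambda\le1$.

Suppose some $|a_i|\ge\lambda\|\mathbf a\|$. After conditioning on the other draws, $Z_i$ must fall in an interval of length at most $6\lambda$. This has probability at most $3\lambda+2\zeta$.

Otherwise we use the Berry–Esseen theorem (Petrov, 1995). For independent centered $X_i$ with total variance $s^2$, it bounds the Kolmogorov distance between $\sum X_i$ and $N(0,s^2)$ by an absolute constant times $\sum\mathbb E|X_i|^3/s^3$.

Both $[-1,-1/2]$ and $[1/2,1]$ have $Q$-mass at least $1/5$, so $\operatorname{Var}_Q(z)\ge1/25$. For $X_i=a_i(Z_i-\mathbb EZ_i)$ we thus have $s\ge\|\mathbf a\|/5$ and $\sum\mathbb E|X_i|^3/s^3\le10\lambda$. The normal law gives any interval of length $6\ell$ mass at most $C\lambda^2$. □

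The next lemma shows that an iterate is unlikely to be in an opening unless the recent stepsizes were very small.

**Lemma B.4.** *Consider a damped run with $\zeta$-uniform $Q$. If $r<t$ and $\sum_{i=r}^{t-1}h_i\ge1$, then for every $k\ge1$,*

$$\mathbb P\big(|v_t|\le2\ell_k,\ \ u_i\in J_k^\circ\text{ for }r\le i<t\ \big|\ \mathcal F_r\big)\le C\big((t-r)g_k^2\big)^{1/4}+2\zeta .$$

*Proof.* Put $c_{t,i}=h_i(1-\gamma^{t-i})$. Unrolling the algorithm and using (3) gives $\mathbf p_t=\sum_{i<t}c_{t,i}(\mathbf r_i-H\mathbf p_i)$. Solving this triangular system yields

$$\mathbf p_t=\sum_{i<t}R_{t,i}\mathbf r_i,\qquad R_{t,i}=c_{t,i}I-\sum_{i<j<t}c_{t,j}HR_{j,i}. \tag{8}$$

The matrices $R_{t,i}$ are deterministic.

Let $\Sigma_i=\sum_{j=i}^{t-1}h_j$, and let $s$ be the largest index with $\Sigma_s\ge1/4$. Then $s\ge r$ and $\Sigma_{s+1}<1/4$. Since $h_s\le A$, also $\Sigma_s\le A+1/4$.

Fix $i\in[s,t)$. Because $c_{j,i}$ is nondecreasing in $j$ and $\|H\|\le1$, induction on $j\le t$ in (8) gives

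$$\|R_{j,i}\|\le\tfrac43c_{j,i},\qquad\|R_{j,i}-c_{j,i}I\|\le\tfrac13c_{j,i}.$$

Consequently,

$$a_i:=\tfrac14\mathbf e^\top R_{t,i}\mathbf 1\ge\tfrac14\big(1-\tfrac{\sqrt2}3\big)c_{t,i}\ge c_{t,i}/8 .$$

Condition (1) implies $\Sigma_i\le A(1-\gamma)(t-i)$. Since $\Sigma_i/A\le5/4$,

$$1-\gamma^{t-i}\ge1-e^{-\Sigma_i/A}\ge\Sigma_i/(2A).$$

Moreover, $\sum_{i=s}^{t-1}h_i\Sigma_i\ge\Sigma_s^2/2\ge1/32$. Hence $\sum_{i=s}^{t-1}a_i\ge1/(512A)$, and Cauchy–Schwarz gives

$$\|\mathbf a\|\ge\frac1{512A\sqrt{t-r}} .$$

On the event in the statement, the terms of (8) that involve $\partial_vW(u_i,v_i)$ with $i\ge s$ have total norm at most $\frac43(A+\frac14)\,8g_k\le\ell_k$. The terms with $i<s$ are $\mathcal F_s$-measurable. The event therefore forces $\sum_{i=s}^{t-1}a_iZ_i$ into an $\mathcal F_s$-measurable interval of length $6\ell_k$. Apply Lemma B.3 conditionally on $\mathcal F_s$, and recall that $\ell_k=200Ag_k$. □

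## C Proof of Main Results

### C.1 Damped Runs Cross the Barriers Slowly

Extend a finite schedule by zero stepsizes. For $k\ge0$, let $\tau_k=\min\{t:u_t>b_k+\ell_k\}$, with $\min\emptyset=\infty$.

**Proposition C.1.** *There is $c_0>0$, depending only on $A$, with the following property. For every profile, every damped run with $\zeta$-uniform $Q$, and all $k\ge0$ and $N\ge1$,*

$$\mathbb P\big(\tau_{k+N}\le c_0N\min\{g_k^{-2},\zeta^{-8}\}\big)\le2^{-N}.$$

*Proof.* We first show that, for $k\ge1$ and $M>0$, on $\{\tau_{k-1}<\infty\}$,

$$\mathbb P\big(\tau_k-\tau_{k-1}\le M\mid\mathcal F_{\tau_{k-1}}\big)\le C\,(M^2g_k^4+M\zeta^8). \tag{9}$$

We may round $M$ down to an integer.

**(1.) A crossing requires time in the opening.** Suppose $\tau_k<\infty$. Let $s-1$ be the last time before $\tau_k$ at which $u_t<b_k-\ell_k$.

The map $u\mapsto u+12Ag(u)$ is increasing, and $12Ag(u)\le\ell_k/10$ for $u\ge b_k-\ell_k$. Lemma B.2 therefore gives $u_s\le b_k-0.9\ell_k$. It follows that $\tau_{k-1}\le s<\tau_k$, and that $u_t\in J_k^\circ$ for $s\le t<\tau_k$. Another application of Lemma B.2 gives

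$$y_{\tau_k}-y_s\ge1.7\,\ell_k .$$

Let $I_t$ be the indicator of $|v_t|\le2\ell_k$. On $[-1,1]$ we have $\alpha'\ge4\cos1>2.1$, and $\beta(v_t/\ell_k)=1$ when $I_t=0$. By (2) and (7),

$$y_{t+1}-y_t\le1.01\,g_kh_t(2I_t-1)\qquad(s\le t<\tau_k).$$

Summing these inequalities yields

$$\sum_{t=s}^{\tau_k-1}h_t(2I_t-1)\ge200A. \tag{10}$$

**(2.) Several visits must occur close together.** Condition on $\mathcal F_{\tau_{k-1}}$. Divide the times from $\tau_{k-1}$ onward into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$, ending each block as soon as its weight $\sum h_t$ reaches $A$. This partition is deterministic under the conditioning, and each complete block has weight in $[A,2A)$.

Call a complete block $\mathcal B_j$ with $j\ge2$ *open* if $u_t\in J_k^\circ$ throughout $\mathcal B_{j-1}\cup\mathcal B_j$ and

$$\sum_{t\in\mathcal B_j}h_tI_t\ge\frac14\sum_{t\in\mathcal B_j}h_t .$$

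Remove from $[s,\tau_k)$ the partial blocks at its ends and the first complete block. This removes weight at most $6A$. Suppose $q$ blocks remain, of which $q'$ are open. An open block contributes at most $2A$ to (10), and any other remaining block contributes at most $-A/2$. Hence

$$2q'-\tfrac12(q-q')\ge194,\qquad\text{so}\qquad q'\ge q/5+77 .$$

Split the remaining blocks into $\lceil q/80\rceil$ consecutive groups of at most $80$. Some group contains at least $16$ open blocks, since otherwise $q'\le15(q/80+1)$. Eight of these have indices of the same parity. So there are eight pairwise nonadjacent open blocks whose indices differ by less than $80$.

**(3.) Such a cluster is unlikely.** Let $M_j$ be the number of steps in $\mathcal B_{j-1}\cup\mathcal B_j$. By Lemma B.4 and Markov's inequality, given the past at the start of $\mathcal B_{j-1}$, the block $\mathcal B_j$ is open with probability at most

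$$\pi_j=C\big((M_jg_k^2)^{1/4}+\zeta\big).$$

By successive conditioning, eight specified nonadjacent blocks are all open with probability at most

$$\prod_{i=1}^8\pi_{j_i}\le\frac18\sum_{i=1}^8\pi_{j_i}^8 .$$

Each index belongs to a bounded number of the eight-element sets found in part (2.).

If $\tau_k-\tau_{k-1}\le M$, only blocks contained in $[\tau_{k-1},\tau_{k-1}+M)$ are involved. There are at most $M$ of them, and their $M_j$ sum to at most $2M$. A union bound gives

$$C\sum_j\pi_j^8\le C\sum_j(M_j^2g_k^4+\zeta^8)\le C\,(M^2g_k^4+M\zeta^8),$$

which proves (9).

**(4.) Many barriers.** Take $M=2c_0\min\{g_k^{-2},\zeta^{-8}\}$. For small enough $c_0$, the bound (9) is at most $1/16$ for each of the barriers $k+1,\dots,k+N$.

If $\tau_{k+N}\le NM/2$, at least $N/2$ of the corresponding increments $\tau_i-\tau_{i-1}$ are at most $M$. By successive conditioning and a union bound over subsets, this has probability at most $2^N16^{-N/2}=2^{-N}$. □

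### C.2 Inertial Runs Keep Their Speed

In this subsection $\omega=1-\gamma$, $h=B\omega\le1$ and $\eta=B\omega^2$.

**Proposition C.2.** *For every profile and every sequence of draws, the inertial run has nondecreasing $u_t$ and $0<g(u_t)\le1$. Moreover,*

$$u_{t+1}\ge u_t+\tfrac h3\,g(u_t)\qquad\text{for all }t\ge2B/h .$$

*Proof.* Put $V_t=(u_{t+1}-u_t)/h$ and $V_0=0$. Then

$$V_t=\gamma V_{t-1}+\omega\big(g(u_t)-\partial_uW(u_t,v_t)\big).$$

Lemma B.2 with $E=B$ gives $g(u_t)>0$ and $|u_{t+1}-u_t|\le12h\,g(u_t)$.

Let $s_0=1$. For $k\ge1$, let $s_k$ be the first time at which $u_t>b_k+5\ell_k$. We prove by induction that $s_k$ is finite, that $b_k\le u_{s_k}\le b_k+6\ell_k$, and that $V_{s_k-1}\ge g_k/2$ when $k\ge1$. The case $k=0$ is immediate.

*Between barriers.* From time $s_k$ until the iterate reaches $J_{k+1}$, the barrier term vanishes and $g(u_t)\ge g_{k+1}$. After $j$ such steps,

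$$V_{s_k+j-1}\ge\gamma^jV_{s_k-1}+(1-\gamma^j)g_{k+1}. \tag{11}$$

So the iterate moves to the right. Each step has length at most $12hg_k\le\ell_{k+1}$, and hence the iterate enters $J_{k+1}$ at a finite time $r$. The distance covered is at least $(D-8)\ell_k$. Since $h\varepsilon=250\omega$,

$$r-s_k\ge\frac{D-8}{3000\,\omega}\ge\frac2\omega .$$

By (11), $V_{r-1}\ge(1-e^{-2})g_{k+1}\ge0.85\,g_{k+1}$.

*Across a barrier.* In $J_{k+1}$ we have $g-\partial_uW\ge-4g_{k+1}$. Let $j_*=\lfloor14/(250\omega)\rfloor+1$, so that $j_*\omega\le0.06$. For $j\le j_*$, as long as the iterate has not left $J_{k+1}$,

$$V_{r+j-1}\ge\big(0.85\gamma^j-4(1-\gamma^j)\big)g_{k+1}\ge(0.85-5j\omega)\,g_{k+1}\ge g_{k+1}/2 .$$

Each of these steps advances by at least $125\omega\ell_{k+1}$, so $j_*$ of them would cover more than $7\ell_{k+1}$. The iterate therefore leaves $J_{k+1}$ on the right within $j_*$ steps, and it overshoots by at most $\ell_{k+1}$. This closes the induction.

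These estimates show that $u_t$ is nondecreasing, so $g(u_t)\le g(0)=1$. They also show that $V_t\ge g_{k+1}/2\ge g(u_t)/3$ whenever $s_k\le t<s_{k+1}$ and $t\ge2/\omega=2B/h$. □

**Proposition C.3.** *Let $t_1=\lfloor T/2\rfloor+1$. For every profile and every $Q$, the inertial run satisfies, with probability at least $1-\delta$,*

$$\|\nabla F_Q(\bar{\mathbf x}_T)\|^2\le C\Big(\frac{\log(2/\delta)}T+\frac1{(hT)^2}+g(u_{t_1})^2\Big).$$

*Proof.* By (3), with $\mathbf p_0=\mathbf p_1=\mathbf 0$,

$$\mathbf p_{t+1}=\big((1+\gamma)I-\eta H\big)\mathbf p_t-\gamma\mathbf p_{t-1}+\eta\mathbf r_t,\qquad\|\mathbf r_t\|\le9 .$$

Each eigenvalue $\lambda$ of $H$ satisfies

$$(1-\sqrt\gamma)^2\le\omega^2\le\eta\lambda\le(1+\sqrt\gamma)^2 .$$

Both roots of $\xi^2-(1+\gamma-\eta\lambda)\xi+\gamma$ therefore have modulus $\sqrt\gamma$, and the impulse response at lag $j$ is at most $(j+1)\gamma^{j/2}$ in absolute value. It follows that

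$$\|\mathbf p_t\|\le\frac{9\eta}{(1-\sqrt\gamma)^2}\le36B .$$

The last two coordinates of $\mathbf y_t-\mathbf x_t$ have norm at most $(\eta/\omega^2)\sup_i\|H\mathbf p_i-\mathbf r_i\|\le C$. So the last two coordinates of $\mathbf y_t$ are bounded by $C$ as well.

Sum (7) over $t_1\le t\le T$, and let bars denote averages over this range. Since $g(u_t)\le g(u_{t_1})$ there, Lemma B.1 gives

$$\Big\|H\bar{\mathbf p}-\frac{\bar Z}4\mathbf 1\Big\|\le\frac C{hT}+9g(u_{t_1}).$$

By Hoeffding's inequality, $|\bar Z-\mathbb E_Qz|^2\le4\log(2/\delta)/T$ with probability at least $1-\delta$.

Finally, $0<g(\bar u)\le g(u_{t_1})$. Hence $|\partial_uF_Q|$ and $|\partial_vW|$ at $\bar{\mathbf x}_T$ are at most $9g(u_{t_1})$. The claim follows from $\nabla_{\mathbf p}F_Q=H\mathbf p-\frac14(\mathbb E_Qz)\mathbf 1+\partial_vW\,\mathbf e$. □

### C.3 Proof of Theorems 3.1 and 3.3

*Proof.* Put $\rho(u)=1+\nu_0u/3$, and define

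$$g(u)=\begin{cases}\dfrac1{\rho(u)\log^2(e\rho(u))},&u\ge0,\\[2mm]1,&u<0,\end{cases}\qquad\Psi(u)=\int_u^\infty g .$$

This is a profile with $\Psi(0)=3/\nu_0$, so $f(\mathbf 0;z)\le C$. Since $g_k\to0$, we have $b_k\to\infty$. Also, $\rho(b_{k+1})-\rho(b_k)=g_k/300$.

**(1.) Lower bounds.** Condition on a sample whose law is $n^{-1/4}$-uniform, so that $\zeta^{-8}=n^2\ge T$. For a large constant $C_1$, set

$$R=\frac{C_1T^{1/4}}{\log^{3/2}T},\qquad G=\frac1{R\log^2(eR)},\qquad N=\lceil R/G\rceil .$$

For large $C_1$ we have $R\ge\max\{1,2/c_0\}\,T^{1/5}$. In particular, $N\ge T^{1/3}$ and $\log(eR)\ge\frac15\log T$.

Let $k$ be the first index with $\rho(b_k)\ge R$. Then $g_k\le G$. Enlarging $C_1$ if necessary,

$$c_0N\min\{g_k^{-2},n^2\}\ge c_0\min\{R^4\log^6(eR),\,RT\}\ge2T .$$

By Proposition C.1, with probability at least $1-2^{-N}$, every point of $\mathcal C_T$ has $u\le b_{k+N+1}$. Moreover,

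$$\rho(b_{k+N+1})\le R+\frac{1+(N+1)G}{300}\le2R .$$

On this event, throughout $\mathcal C_T$,

$$g(u)^2\ge\frac{G^2}{64}\ge\frac c{\sqrt T\log T}.$$

Inequality (4) holds for every law, so it gives the lower bound for both $F_S$ and $F$.

**(2.) Upper bounds.** Take $h=1$ and $t_*=\lceil2B\rceil$. By Proposition C.2, for $t>t_*$,

$$\Psi(0)\ge\sum_{i=t_*}^{t-1}g(u_{i+1})(u_{i+1}-u_i)\ge\frac{t-t_*}3\,g(u_t)^2 .$$

Together with $g(u_t)\le1$, this gives $g(u_t)^2\le C/t$ for all $t$. Proposition C.3 now proves Theorem 3.1(2).

By (6) and Hoeffding's inequality, with probability at least $1-\delta$,

$$\sup_{\mathbf x}\|\nabla F(\mathbf x)-\nabla F_S(\mathbf x)\|^2\le\frac{\log(2/\delta)}n. \tag{12}$$

A union bound, with $\delta/2$ in place of $\delta$, completes the proof of Theorem 3.3. □

### C.4 Proof of Theorems 3.5 and 3.7

*Proof.* In our normalization $\mu=1/\kappa$. Put $\nu=2/\kappa$, and take $\kappa_0\ge2/\nu_0$. Use the profile

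$$g(u)=1-\nu u,\qquad\Psi(u)=\frac{g(u)^2}{2\nu}.$$

By (4), for every $Q$,

$$F_Q-F_Q^*\le\Big(\frac3{4\nu}+5\Big)\|\nabla F_Q\|^2\le\frac1{2\mu}\|\nabla F_Q\|^2 .$$

So Assumption 2.3 holds. Also, $f(\mathbf 0;z)\le\kappa/4+1/8\le1/\mu$.

The unique minimizer of $F_Q$ is $(1/\nu,0,\mathbb E_Qz)$. Hence $F^*=1/24$, and the empirical minimizer has expected excess risk $1/(24n)$. By (6), all loss gradients at the population minimizer have norm at most one. These are the facts used in Remark 3.8 and Section 3.3.

**(1.) Lower bounds.** Here $g_k=(1-\vartheta)^k$, where $\vartheta=\nu D/\varepsilon\le1/100$. Let $N=\lceil1/\vartheta\rceil$, so that $N\ge c\kappa$. Enlarge $\kappa_0$ so that $c_0N\ge2$.

Let $k$ be the first index with $g_k^2\le c_0N/(2T)$. Since $\kappa\le T\le n^2$,

$$c_0N\min\{g_k^{-2},n^2\}\ge2T,\qquad g_k^2\ge\min\Big\{1,\frac{c_0N}{4T}\Big\}\ge\frac{c\kappa}T .$$

Condition on an $n^{-1/4}$-uniform sample. By Proposition C.1, with probability at least $1-2^{-N}$, every point of $\mathcal C_T$ satisfies

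$$g(u)\ge g_{k+N+1}\ge(1-\vartheta)^{1/\vartheta+2}g_k\ge g_k/3 .$$

Hence $\Psi(u)\ge c\kappa^2/T$ on $\mathcal C_T$. By (4), this bounds both $F_S-F_S^*$ and $F-F^*$ from below.

**(2.) Upper bounds.** Proposition C.2 gives $g(u_{t+1})\le(1-h\nu/3)g(u_t)$ for $t\ge2B/h$. Since $g(u_t)\le1$ and $B\nu\le1/24$, we obtain $g(u_t)\le2e^{-h\nu t/3}$ for all $t$. Therefore

$$g(u_{t_1})^2\le4e^{-h\mu T/2},\qquad\Psi(\bar u)\le\kappa e^{-h\mu T/2}.$$

Substituting these estimates and Proposition C.3 into the upper bound in (4) proves Theorem 3.5(2).

For $h=1$ and $T\ge C\kappa\log\kappa$, we have $\kappa e^{-T/(2\kappa)}\le1/T$, which gives the simplified bound. Applying (4) to the population law and using (12) proves the upper bound of Theorem 3.7. □
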